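# The Size of Revised Belief Bases: Four Growth Rates for Relevant Priority Graph Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority graphs are partially ordered belief bases, and their transformations have been proposed as implementations of iterated belief revision. A transformation is called relevant if it induces an operator on preference models. This work determines how many formulas the output of such a transformation needs, for finite graphs over infinitely many propositional symbols. For every relevant transformation and every fixed input, the worst-case number of nodes needed after changing an $n$-node graph is $O(1)$, $\Theta(n)$, $\Theta(2^n/\sqrt n)$ or $\Theta(2^n)$. All four rates occur, and the behaviour on two-world models decides between them. The syntactic conditions of Souza, Moreira and Vieira for the first two Darwiche–Pearl postulates together force at most linear growth. The postulates themselves do not: an operator on partial preorders that satisfies all four of them, as well as Independence, has rate $\Theta(2^n/\sqrt n)$, the largest they allow. After $k$ applications of this operator to the empty base, the worst-case number of nodes is the $k$-th power of the golden ratio, up to a factor $O(k)$. The lower bounds are unconditional and allow formulas of any length.

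## Introduction

The AGM theory (Alchourrón, Gärdenfors and Makinson 1985) describes how a deductively closed set of beliefs should respond to new information. An implemented agent stores something much smaller, a finite belief base (Hansson 1992). If she is to revise more than once, this base must also encode the plausibility order that guides her later revisions (Darwiche and Pearl 1997).

Priority graphs (Liu 2011) are bases of this kind, and several revision policies amount to small changes of priorities (Rott 2009). Lexicographic revision, for instance, adds one formula ahead of all the others. Souza, Moreira and Vieira (2019) studied graph transformations in general. They gave syntactic conditions intended to guarantee the main postulates of iterated revision, and proposed these conditions as a guide to implementation. They also proved that no transformation induces natural revision.

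Their results concern which policies can be represented, and leave open how large the resulting bases must be. A weakening of their conditions might admit further policies, but a policy is of little computational use if every base representing its result is enormous.

In this work, we determine all possible growth rates. Our graphs are finite, the supply of propositional symbols is infinite, and size is the number of nodes. Our main result, Theorem 8, says that at a fixed input every transformation that induces a semantic operator has optimal worst-case output size

$$O(1),\qquad \Theta(n),\qquad \Theta(2^n/\sqrt n)\qquad\text{or}\qquad \Theta(2^n),$$

and gives a criterion for each case. In particular, there is no rate between linear and exponential.

We then apply this result to the postulates. The conditions of Souza, Moreira and Vieira for DP-1 and DP-2 together reach only the first two rates. However, a simple policy that we call half revision satisfies DP-1 to DP-4 and Independence, is induced by a transformation, and has the third rate. Any complete characterisation of these postulates must therefore admit transformations whose outputs are unavoidably exponential. The growth appears even when the agent starts with no beliefs: under repeated half revision, its exponential base is exactly the golden ratio.

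After the background, we state the classification. Section **Deriving Small P-Graphs from Tables** proves its upper bounds, and Section **Negative Results** proves its lower bounds. We then draw the consequences for iterated revision, and end with related work and conclusions.

## Background

Let $P$ be a countably infinite set of propositional symbols and $V=2^P$ the set of valuations. A subset of $V$ is *definable* if it is the set $[\![\varphi]\!]$ of models of a propositional formula. A formula is *contingent* if it is neither valid nor unsatisfiable.

**Definition 1** (Liu 2011). A *P-graph* is a pair $G=\langle\Phi,\prec\rangle$, where $\Phi$ is a finite set of propositional formulas, called nodes, and $\prec$ is a strict partial order on $\Phi$. We put $u\le_G v$ iff, for every $\xi\in\Phi$,

$$(v\vDash\xi\Rightarrow u\vDash\xi)\quad\text{or}\quad\exists\psi\prec\xi\;(u\vDash\psi\text{ and }v\nvDash\psi).$$

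The relation $\le_G$ is a preorder (Andréka, Ryan and Schobbens 2002), in which smaller means more plausible. Two graphs are *equivalent* if they induce the same preorder on $V$. A graph is *flat* if $\prec$ is empty. We allow a formula to label several nodes, since copies can be distinguished by double negations.

**Fact 2.** *We have $u\le_G v$ iff $u$ satisfies every node that is $\prec$-minimal among the nodes on which $u$ and $v$ differ.*

*Proof.* A minimal difference satisfied by $v$ violates Definition 1. Conversely, suppose $u$ satisfies all minimal differences. A node satisfied by $v$ and not by $u$ is then a non-minimal difference, so some minimal difference precedes it. ∎

Two elements of a preorder are *tied* if each is below the other, and the classes of tied elements are its *clusters*. By Fact 2, valuations are tied in $\le_G$ iff they agree on all nodes. Hence $n$ nodes give at most $2^n$ clusters. The graph $\overline G$ obtained by negating all nodes induces the converse of $\le_G$. A disjoint union of graphs induces the intersection of their preorders.

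**Fact 3.**

1. *A preorder on $V$ with $r$ clusters, all definable, is induced by a flat graph with $r$ nodes.*
2. *If it is also total and $r\le 2^k$, it is induced by a graph with $k$ nodes.*
3. *Every preorder on a finite subset of $V$ is the restriction of some $\le_G$.*

*Proof.* For 1, take a formula defining each principal down-set $\{u: u\le v\}$. For 3, do the same within the finite subset. For 2, number the clusters in increasing order with $k$ binary digits. Let the $i$-th node say that the $i$-th most significant digit is 0, and order the nodes by $i$. ∎

A *preference model* consists of a set of worlds, a valuation for each world, and a preorder with well-founded strict part. It is *induced* by $G$ if its preorder is given by Definition 1. A *dynamic operator* $\star$ maps a preference model and a formula to a preference model with the same worlds and valuations.

**Definition 4** (Souza, Moreira and Vieira 2019). A *P-graph transformation* $\dagger$ maps a graph $G$ and a formula $\varphi$ to a graph $\dagger(G,\varphi)$. It *induces* $\star$ if $\dagger(G,\varphi)$ induces $\star(M,\varphi)$ whenever $G$ induces $M$. It is *relevant* if it induces some dynamic operator.

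Write $\le$ and $\le'$ for the preorders before and after a change by $\varphi$. We use the postulates of Darwiche and Pearl (1997), and Independence (Booth and Meyer 2006; Jin and Thielscher 2007).

- **(DP-1)** If $w,w'\vDash\varphi$, then $w\le' w'$ iff $w\le w'$.
- **(DP-2)** If $w,w'\vDash\neg\varphi$, then $w\le' w'$ iff $w\le w'$.
- **(DP-3)** If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w<w'$, then $w<'w'$.
- **(DP-4)** If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w\le w'$, then $w\le'w'$.
- **(Ind)** If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w\le w'$, then $w<'w'$.

A transformation constrains an operator only on models induced by graphs. Accordingly, we say that a relevant $\dagger$ satisfies one of these postulates if it always holds between $\le_G$ and $\le_{\dagger(G,\varphi)}$. For dynamic operators we also consider:

- **(Faith)** If some world satisfies $\varphi$, the $\le'$-minimal worlds are exactly the worlds that are $\le$-minimal among those satisfying $\varphi$.

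## The Cost of Priority Changes

A transformation may produce a needlessly large graph, so we measure its output after optimal simplification.

**Definition 5.** The *cost* $\kappa_{\dagger,\varphi}(n)$ is the least $r$ such that, for every graph $G$ with $n$ nodes, $\dagger(G,\varphi)$ is equivalent to a graph with at most $r$ nodes.

We will read the cost from the behaviour of $\dagger$ on pairs of worlds. A pair in a preorder has one of four *types*, collected in $\Omega=\{\sim,<,>,\parallel\}$: tied, strictly below, strictly above, or incomparable. Write $t_G(u,v)$ for the type of $(u,v)$ in $\le_G$.

Let $\sigma\circ\tau$ be the set of types that $(u,w)$ can have in a three-element preorder in which $(u,v)$ has type $\sigma$ and $(v,w)$ has type $\tau$. We extend $\circ$ to sets of types by taking unions. This is the usual composition for points in a partial order (see Broxvall and Jonsson 2003):

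| $\circ$ | $\sim$ | $<$ | $>$ | $\parallel$ |
|---|---|---|---|---|
| $\sim$ | $\{\sim\}$ | $\{<\}$ | $\{>\}$ | $\{\parallel\}$ |
| $<$ | $\{<\}$ | $\{<\}$ | $\Omega$ | $\{<,\parallel\}$ |
| $>$ | $\{>\}$ | $\Omega$ | $\{>\}$ | $\{>,\parallel\}$ |
| $\parallel$ | $\{\parallel\}$ | $\{<,\parallel\}$ | $\{>,\parallel\}$ | $\Omega$ |

**Definition 6.** A *table system* $S$ consists of a partition of $V$ into finitely many nonempty definable sets, called *colours*, and a *table* $S_{cd}\subseteq\Omega$ for each pair of colours, such that

$${\sim}\in S_{cc}\qquad\text{and}\qquad S_{cd}\circ S_{de}\subseteq S_{ce}$$

for all colours $c,d,e$. For a graph $G$, the relation $R(S,G)$ contains $(u,v)\in c\times d$ iff $t_G(u,v)\in S_{cd}$.

The two conditions make $R(S,G)$ a preorder. Valuations that share a colour and agree on the nodes of $G$ are tied in it. It therefore has finitely many clusters, all definable.

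The next proposition is a form of Arrow's independence of irrelevant alternatives. It rests on the fact that a graph inducing a model also induces its submodels, as used by Souza, Moreira and Vieira (2019) and Souza and Moreira (2019). We need it only as a tool.

**Proposition 7.** *If $\dagger$ is relevant, then for each $\varphi$ there is a table system $S$ such that $\le_{\dagger(G,\varphi)}$ equals $R(S,G)$ for all $G$. Its colours can be taken to be the clusters of $\dagger(\emptyset,\varphi)$, where $\emptyset$ is the empty graph. Conversely, any choice of a table system for each $\varphi$ describes a relevant transformation.*

*Proof.* Let $\dagger$ induce $\star$. For distinct valuations $u,v$, let $M(u,v,\tau)$ be the model on $\{u,v\}$ in which $(u,v)$ has type $\tau$. Let $S(u,v)$ be the set of $\tau$ for which $u\le v$ holds in $\star(M(u,v,\tau),\varphi)$. Every graph $G$ induces $M(u,v,t_G(u,v))$, so

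$$u\le_{\dagger(G,\varphi)}v\iff t_G(u,v)\in S(u,v).$$

By Fact 3(3) and the transitivity of $\le_{\dagger(G,\varphi)}$, we have $S(u,v)\circ S(v,w)\subseteq S(u,w)$ for distinct $u,v,w$.

Take the clusters of $\dagger(\emptyset,\varphi)$ as colours. If distinct $u,u'$ share a colour, then $\sim$ belongs to both $S(u,u')$ and $S(u',u)$. The inclusion above gives $S(u,v)=S(u',v)$ and $S(v,u)=S(v,u')$ for all $v\notin\{u,u'\}$.

Each colour is infinite, because $P$ is. We can thus pass between any two pairs of distinct valuations with the same colours by replacing one valuation at a time, going through fresh valuations. Hence $S(u,v)$ depends only on the colours, and these sets form the required system.

Conversely, use Fact 3(1) to let $\dagger(G,\varphi)$ induce $R(S,G)$. On a model induced by a graph, define $\star$ by applying the tables to each pair of worlds. This does not depend on the inducing graph. On other models, let $\star$ change nothing. Then $\dagger$ induces $\star$. ∎

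Call a table *proper* if it is neither empty nor $\Omega$. Every table system belongs to exactly one of the four classes below.

**Theorem 8.** *Let $\dagger$ be a relevant transformation of finite P-graphs over infinitely many symbols. Fix $\varphi$, and let $S$ be a table system describing $\dagger$ at $\varphi$. The cost is as follows, with constants that may depend on $\dagger$ and $\varphi$.*

| Class | Condition on $S$ | $\kappa_{\dagger,\varphi}(n)$ |
|---|---|---|
| I | No table is proper | $O(1)$ |
| II | Some table is proper, and each proper table is contained in $\{<,\sim\}$ or in $\{>,\sim\}$ | $\Theta(n)$ |
| III | Some proper table contains $\parallel$, and no proper table contains both $<$ and $>$ | $\Theta(2^n/\sqrt n)$ |
| IV | Some proper table contains both $<$ and $>$ | $\Theta(2^n)$ |

*All four classes occur at every contingent input.*

*Proof.* The upper bounds are Propositions 9, 12 and 15, and the lower bounds are Proposition 17. For the last claim, use the colours $A=[\![\varphi]\!]$ and $B=[\![\neg\varphi]\!]$, with $S_{BA}=\emptyset$ and the following remaining tables.

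| Class | $S_{AA}=S_{BB}$ | $S_{AB}$ |
|---|---|---|
| I | $\Omega$ | $\Omega$ |
| II | $\{<,\sim\}$ | $\Omega$ |
| III | $\{<,\sim\}$ | $\{<,\sim,\parallel\}$ |
| IV | $\{\sim\}$ | $\{<,>\}$ |

The composition table shows that each row is a table system, so Proposition 7 applies. ∎

The second example is lexicographic revision. We return to the third when we discuss the postulates.

## Deriving Small P-Graphs from Tables

In this section $S$ has $m$ colours, $G$ has $n\ge1$ nodes, and $R=R(S,G)$. Counting clusters suffices for the two extreme classes.

**Proposition 9.** *The preorder $R$ is induced by a graph with at most $m2^n$ nodes. In class I, $m$ nodes suffice.*

*Proof.* There are at most $m2^n$ clusters. In class I every $S_{cc}$ is $\Omega$, so there are at most $m$. Apply Fact 3(1). ∎

For the middle classes we express $R$ as an intersection of simpler preorders. For $T\subseteq\Omega$, put

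$$T^+=\begin{cases}\emptyset&\text{if }T=\emptyset,\\ \Omega&\text{if }{>}\in T,\\ T\cup\{<\}&\text{otherwise.}\end{cases}$$

The composition table gives $T\circ\{<,\sim\}\subseteq T^+$.

**Definition 10.** Let $d$ be a colour. A graph $H$ is a *$d$-approximation* for $(S,G)$ if

- (a) $uRv$ implies $u\le_Hv$, for all $u,v$; and
- (b) for every colour $c$, if $u\in c$, $v\in d$ and $u\le_Hv$, then $t_G(u,v)\in S_{cd}^+$.

Let $\overline S$ be obtained by exchanging $<$ and $>$ in every table. Composition respects this exchange, so $\overline S$ is a table system of the same class. Moreover, $R(\overline S,\overline G)=R$.

**Proposition 11.** *Let $S$ be in class II or III. For each colour $d$, take one $d$-approximation for $(S,G)$ and one for $(\overline S,\overline G)$. The disjoint union $H$ of these $2m$ graphs induces $R$.*

*Proof.* By (a), $R$ is contained in $\le_H$. Suppose $u\le_Hv$, with $u\in c$ and $v\in d$. Put $T=S_{cd}$ and $\tau=t_G(u,v)$. We must show $\tau\in T$. This is trivial for $T=\Omega$, and (b) excludes $T=\emptyset$.

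A proper $T$ omits $>$ or $<$, and by symmetry we may assume it omits $>$. Then (b) gives $\tau\in T\cup\{<\}$, which suffices if ${<}\in T$. Otherwise, (b) for $(\overline S,\overline G)$ also gives $\tau\in T\cup\{>\}$, so $\tau\in T$. ∎

In class II, an approximation needs only one copy of $G$.

**Proposition 12.** *In class II, $R$ is induced by a graph with at most $2m(n+3)$ nodes. For fixed $S$, this graph can be computed from $G$ in polynomial time.*

*Proof.* By Proposition 11, it suffices to construct a $d$-approximation with $n+3$ nodes. Call a colour $c$, and its valuations, *upper* if ${>}\in S_{cd}$, *lower* if $S_{cd}=\emptyset$, and *middle* otherwise. If $c$ is not upper, then $S_{cd}\subseteq\{<,\sim\}$.

Let $\alpha$ define the union of the upper colours, $\mu$ that of the middle colours, and $\nu$ that of the middle colours $c$ with ${\sim}\in S_{cd}$. Form $H$ from the nodes $\alpha,\mu,\nu$ and a copy of $G$ in which each $\xi$ is replaced by $\mu\wedge\xi$. Give $\alpha$ first priority, then $\mu$, then the copy of $G$, and finally $\nu$.

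By Fact 2, $u\le_Hv$ holds exactly in these cases:

- $u$ is upper or $v$ is lower;
- both are middle and $u<_Gv$;
- both are middle, they are tied in $\le_G$, and $v\vDash\nu$ implies $u\vDash\nu$.

For (a), let $uRv$, with $u\in c$ not upper and $v\in e$ not lower. For $\tau=t_G(u,v)\in S_{ce}$ we have

$$\emptyset\ne\tau\circ S_{ed}\subseteq S_{cd}\subseteq\{<,\sim\}.$$

A composition of two types lies within $\{<,\sim\}$ only if both types do. Hence $u$ and $v$ are middle and $\tau\in\{<,\sim\}$. If $\tau$ is $\sim$ and ${\sim}\in S_{ed}$, the same inclusion gives ${\sim}\in S_{cd}$. Thus $u\le_Hv$.

For (b), let $u\in c$, $v\in d$ and $u\le_Hv$. If $u$ is upper, then $S_{cd}^+=\Omega$. Otherwise, since ${\sim}\in S_{dd}$, both are middle and $v\vDash\nu$. Either $u<_Gv$, or they are tied and ${\sim}\in S_{cd}$. In both cases their type lies in $S_{cd}^+$. ∎

In class III, the natural approximation has one node for each subset of the nodes of $G$. We save a factor of order $\sqrt n$ by encoding a whole chain of subsets in one node. The members of a chain are told apart by nodes of higher priority, which many chains share. The next proposition supplies the chains and the shared nodes. Write $[n]=\{1,\dots,n\}$.

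**Proposition 13.** *There are a family $Z\subseteq2^{[n]}$ and a partition of $2^{[n]}$ into $r$ chains under inclusion such that $|Z|+r\le21\cdot2^n/\sqrt n$, and a member of $Z$ lies between any two consecutive members of a chain.*

*Proof.* Put each subset in $Z$ independently with probability $\varepsilon=1/\sqrt n$. Write $y\lessdot z$ if $z$ is obtained by adding one element to $y$. Let $d^+(y)$ count the $z\in Z$ with $y\lessdot z$, and let $d^-(y)$ count those with $z\lessdot y$. For $z\in Z$, define

$$I(z)=\sum_{y\lessdot z}\frac1{d^+(y)},\qquad J(z)=\sum_{z\lessdot y'}\frac1{d^-(y')},$$

and put $L=\sum_{z\in Z}\min(I(z),J(z))$.

*Obtaining the chains.* Form a bipartite graph on two copies of $2^{[n]}$. For every triple $y\lessdot z\lessdot y'$ with $z\in Z$, join the left copy of $y$ to the right copy of $y'$, and add to this edge the weight

$$\frac1{d^+(y)\,d^-(y')\,\max(I(z),J(z))}.$$

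For fixed $y$ and $z$, these weights sum to at most $1/d^+(y)$. Each left vertex therefore has total weight at most 1, and so does each right vertex by symmetry. The triples through $z$ have total weight $\min(I(z),J(z))$. We have a fractional matching of weight $L$.

In a bipartite graph, the maximum weight of a fractional matching equals the maximum size of a matching. So there is a matching with at least $L$ edges. Following its edges from smaller to larger sets partitions $2^{[n]}$ into at most $2^n-L$ chains of the required kind.

*Estimating $L$.* Fix $z$, condition on $z\in Z$, and put $k=|z|$ and $\Delta=|2k-n|$. Suppose first that $\Delta\le n/2$, so that $k$ and $n-k$ are at least $n/4$.

Two distinct sets $y\lessdot z$ have no common one-element extension other than $z$. Thus $I(z)$ is a sum of $k$ independent copies of $1/(1+X)$, where $X$ is binomial with parameters $n-k$ and $\varepsilon$. Jensen's inequality gives

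$$\mathbb E[\varepsilon I(z)]\ge\frac{k}{n-k+\sqrt n}\ge1-\frac{4(\Delta+\sqrt n)}n.$$

The identity $\binom aj/((j+1)(j+2))=\binom{a+2}{j+2}/((a+1)(a+2))$ and the binomial theorem give

$$\mathbb E\frac1{(1+X)^2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac2{(n-k)^2\varepsilon^2}.$$

Hence $\varepsilon I(z)$ has variance at most $2k/(n-k)^2\le32/n$. Its expected absolute deviation from its mean is therefore at most $6/\sqrt n$. The same estimates hold for $\varepsilon J(z)$, with $k$ and $n-k$ exchanged. Subtracting both deviations from the smaller mean yields

$$\mathbb E\big[\varepsilon\min(I(z),J(z))\mid z\in Z\big]\ge1-\frac{4\Delta}n-\frac{16}{\sqrt n}.$$

This also holds for $\Delta>n/2$, since the right side is then negative.

The left sides sum over all $z$ to $\mathbb E L$. The average of $\Delta^2$ over all $z$ is $n$, so the average of $\Delta$ is at most $\sqrt n$. Therefore $\mathbb EL\ge2^n(1-20/\sqrt n)$. Since $\mathbb E|Z|=2^n/\sqrt n$, some choice of $Z$ has $|Z|+2^n-L\le21\cdot2^n/\sqrt n$. ∎

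We can now compress any monotone family of formulas.

**Proposition 14.** *Let $\delta_y$, for $y\subseteq[n]$, be formulas such that $\delta_y\vdash\delta_{y'}$ whenever $y\subseteq y'$. The flat graph on these formulas is equivalent to a graph with at most $21\cdot2^n/\sqrt n$ nodes.*

*Proof.* Take $Z$ and the chains from Proposition 13. The graph $H$ has a node $\delta_z$ without predecessors for each $z\in Z$. For each chain $y_1\subset\dots\subset y_s$, choose $z_j\in Z$ with $y_j\subset z_j\subset y_{j+1}$, and add the node

$$\chi=\bigvee_{j=1}^s(\delta_{y_j}\wedge\neg\delta_{z_{j-1}})$$

with predecessors $\delta_{z_1},\dots,\delta_{z_{s-1}}$. Here we read $\delta_{z_0}$ as $\bot$ and $\delta_{z_s}$ as $\top$.

For $u\le v$ to hold in either graph, $u$ must satisfy each $\delta_z$, $z\in Z$, that $v$ satisfies. Assume this, and fix a chain. It suffices to show that the clause of Definition 1 for $\chi$ holds iff $v\vDash\delta_{y_j}\Rightarrow u\vDash\delta_{y_j}$ holds for all $j$.

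Let $i(w)$ be the least $i\ge1$ with $w\vDash\delta_{z_i}$. By monotonicity, $w$ satisfies $\delta_{y_j}$ for $j>i(w)$ and falsifies it for $j<i(w)$. Also, $w\vDash\chi$ iff $w\vDash\delta_{y_{i(w)}}$. Our assumption gives $i(u)\le i(v)$.

If $i(u)<i(v)$, all the implications hold. So does the clause for $\chi$, because $u$ satisfies the predecessor $\delta_{z_{i(u)}}$ and $v$ does not. If $i(u)=i(v)=i$, the two valuations agree on all predecessors of $\chi$ and on all $\delta_{y_j}$ with $j\ne i$. Both conditions then reduce to the implication for $\delta_{y_i}$. ∎

**Proposition 15.** *In class III, $R$ is induced by a graph with at most $42m\cdot2^n/\sqrt n$ nodes.*

*Proof.* Number the nodes of $G$, and let $f(w)\subseteq[n]$ index those that $w$ falsifies. Note that $f(w)\subseteq f(v)$ implies $w\le_Gv$. Fix a colour $d$ and put

$$D_y=\{u: uRw\text{ for some }w\in d\text{ with }f(w)\subseteq y\}.$$

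Each $D_y$ is a union of clusters of $R$, so some formula $\delta_y$ defines it. The sets increase with $y$.

We claim that the flat graph $H$ on the $\delta_y$ is a $d$-approximation. Condition (a) holds because each $D_y$ is downward closed under $R$. For (b), let $u\in c$, $v\in d$ and $u\le_Hv$. Since $v\in D_{f(v)}$, also $u\in D_{f(v)}$. So there is $w\in d$ with $uRw$ and $w\le_Gv$, whence

$$t_G(u,v)\in S_{cd}\circ\{<,\sim\}\subseteq S_{cd}^+.$$

The same construction applies to $(\overline S,\overline G)$. Compress all $2m$ approximations by Proposition 14, and combine them by Proposition 11. ∎

## Negative Results

We now show that no choice of formulas or priorities improves these bounds by more than a constant factor. The obstruction is the standard example from the dimension theory of partial orders (Dushnik and Miller 1941).

**Fact 16.** *Suppose $a_1,\dots,a_r,b_1,\dots,b_r$ are valuations such that $a_i\le_Hb_j$ iff $i\ne j$. Then $H$ has at least $r$ nodes.*

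*Proof.* By Fact 2, for each $i$ there is a minimal difference $\xi_i$ between $a_i$ and $b_i$ that $b_i$ satisfies. Suppose $\xi_i=\xi_j=\xi$ with $i\ne j$. On $\xi$ and its predecessors, the four valuations behave as follows: $b_i$ and $b_j$ satisfy $\xi$, while $a_i$ and $a_j$ do not, and on the predecessors $a_i$ agrees with $b_i$ and $a_j$ agrees with $b_j$.

Since $a_i\le_Hb_j$, some $\psi\prec\xi$ is a minimal difference between $a_i$ and $b_j$, and $a_i\vDash\psi$. By the agreements, $\psi$ is also a minimal difference between $b_i$ and $a_j$, and $b_i\vDash\psi$. This contradicts $a_j\le_Hb_i$. Hence the $\xi_i$ are distinct. ∎

The hard inputs can be taken to consist of propositional symbols alone.

**Proposition 17.** *Let $n\ge2$ and let $S$ be in class II, III or IV. There is a graph $G$ whose nodes are $n$ symbols such that every graph inducing $R(S,G)$ has, respectively, at least*

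$$n,\qquad\binom{n-1}{\lfloor(n-1)/2\rfloor},\qquad2^{n-2}$$

*nodes.*

*Proof.* Choose symbols $p_1,\dots,p_n$ that do not occur in the formulas defining the colours. Every assignment to them is realised in every colour.

*Class II.* Let $S_{cd}$ be proper. Since $\Omega\circ\tau=\Omega$ for every type $\tau$, we have $S_{cc}\ne\Omega$. Since ${<}\circ{>}=\Omega$, the table $S_{cc}$ does not contain both $<$ and $>$.

Let $G$ be $p_1\prec\dots\prec p_n$. It orders strictly any two valuations of colour $c$ that differ on these symbols, so they are not tied in $R(S,G)$. There are thus at least $2^n$ clusters, which require $n$ nodes.

*Class III.* Let $S_{cd}$ contain $\parallel$ and omit $\tau\in\{\sim,<,>\}$. Let $G$ be flat on $p_1,\dots,p_n$. For each $X\subseteq[n-1]$ of size $\lfloor(n-1)/2\rfloor$, choose $a_X\in c$ and $b_X\in d$ that satisfy $p_i$, for $i<n$, exactly when $i\in X$. Choose their values on $p_n$ so that $t_G(a_X,b_X)=\tau$.

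For $X\ne Y$, neither set contains the other, so $t_G(a_X,b_Y)$ is $\parallel$. Thus $(a_X,b_Y)\in R(S,G)$ iff $X\ne Y$, and Fact 16 applies.

*Class IV.* Let $S_{cd}$ contain $<$ and $>$ and omit $\tau\in\{\sim,\parallel\}$. Let $G$ be the chain $p_1\prec\dots\prec p_{n-2}$ followed by two incomparable nodes $p_{n-1}$ and $p_n$. For each $X\subseteq[n-2]$, choose $a_X\in c$ and $b_X\in d$ that encode $X$ on the first $n-2$ symbols. Use the last two symbols to give this pair type $\tau$.

For $X\ne Y$, the type of $(a_X,b_Y)$ is $<$ or $>$. Fact 16 applies again. ∎

The middle binomial coefficient is $\Theta(2^n/\sqrt n)$, so the proof of Theorem 8 is complete.

## Consequences for Iterated Belief Revision

The first two postulates already exclude two of the four rates.

**Corollary 18.** *A relevant transformation satisfying DP-1 and DP-2 has cost $\Theta(n)$ or $\Theta(2^n/\sqrt n)$ at each input.*

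*Proof.* Each colour contains two valuations that agree on $\varphi$, and graphs realise all four types between them. Hence $S_{cc}=\{<,\sim\}$, which excludes class I. If ${>}\in S_{cd}$, then $S_{cd}\supseteq{<}\circ{>}=\Omega$, which excludes class IV. ∎

The remaining postulates do not exclude the exponential rate. Consider an agent who prefers a $\varphi$-world to a $\neg\varphi$-world unless she previously had the opposite strict preference. In that case she suspends judgement between the two.

**Definition 19.** The *half revision* of a preference model by $\varphi$ puts $w\le'w'$ iff

- $w$ and $w'$ agree on $\varphi$ and $w\le w'$; or
- $w\vDash\varphi$, $w'\nvDash\varphi$ and not $w'<w$.

This is the third example in the proof of Theorem 8, so $\le'$ is a preorder. Its strict part is well-founded, because a descending sequence eventually stays on one side of $\varphi$. After one application, no $\neg\varphi$-world is below a $\varphi$-world. A second application with the same input therefore gives exactly lexicographic revision, which explains the name.

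**Theorem 20.** *Half revision satisfies DP-1 to DP-4 and Ind, and is induced by a P-graph transformation. At every contingent input, every transformation inducing it has cost $\Theta(2^n/\sqrt n)$.*

*Proof.* DP-1 and DP-2 hold by the first clause of Definition 19. If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w\le w'$, the second clause gives $w\le'w'$, and the reverse comparison never holds. This proves Ind, and hence DP-3 and DP-4.

The transformation that Proposition 7 builds from these tables induces half revision. Any other transformation inducing it has equivalent outputs, as we see by taking models whose set of worlds is $V$. At a contingent input the tables are in class III, so Theorem 8 applies. ∎

Up to a constant factor, the postulates allow nothing worse. This remains true without relevance, even if the new graph may depend on the model.

**Proposition 21.** *Let $M$ be induced by an $n$-node graph, and let $\le'$ be any preorder on its worlds satisfying DP-1, DP-2 and DP-4 for $\varphi$. Then $\le'$ is induced on these worlds by a graph with at most $21\cdot2^{n+1}/\sqrt{n+1}$ nodes.*

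*Proof.* List the $n$ nodes followed by $\varphi$, and let $f(w)\subseteq[n+1]$ index the formulas that $w$ falsifies. Suppose $f(w)\subseteq f(w')$. Then $w\le w'$, and $w'\vDash\varphi$ implies $w\vDash\varphi$. One of the three postulates gives $w\le'w'$.

Let $D_y=\{u:u\le'w\text{ for some }w\text{ with }f(w)\subseteq y\}$. Membership in $D_y$ depends only on $f(u)$. Let $\delta_y$ be the disjunction of the conjunctions describing the values of $f$ on $D_y$. These formulas define the sets $D_y$ in $M$ and are monotone in $y$.

Each $D_y$ is downward closed under $\le'$, and $D_{f(w)}=\{u:u\le'w\}$. The flat graph on the $\delta_y$ therefore induces $\le'$, and Proposition 14 applies. ∎

Half revision does not satisfy Faith, since a $\neg\varphi$-world may remain minimal. Adding Faith does not lower the worst case in Proposition 21.

**Corollary 22.** *There is a dynamic operator satisfying Faith, DP-1 to DP-4 and Ind with the following property. For $n\ge2$, order all valuations of $p_1,\dots,p_n,q$ by the flat graph on $p_1,\dots,p_n$, and revise by $q$. Every graph inducing the resulting model has at least $\binom{n-1}{\lfloor(n-1)/2\rfloor}$ nodes.*

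*Proof.* Add to half revision all pairs $(w,w')$ in which $w$ is minimal among the $\varphi$-worlds and $w'\nvDash\varphi$. Transitivity is preserved, since a $\varphi$-world below a minimal one is itself minimal. Well-foundedness, DP-1 to DP-4 and Ind hold as before. If there is a $\varphi$-world, every $\neg\varphi$-world is now strictly dominated, while no $\neg\varphi$-world is below a $\varphi$-world. This gives Faith.

Use the worlds $a_X\vDash q$ and $b_X\nvDash q$ from class III of Proposition 17, where $\tau$ is $>$. Each $a_X$ falsifies $p_n$, so it is not minimal among the $q$-worlds. Its comparisons with the $b_Y$ are thus those of half revision, and Fact 16 applies. ∎

We do not claim that this last operator is induced by a relevant transformation. The bound concerns a single model, so it applies equally to the grounded P-graphs of Souza and Moreira (2019), which record the set of possible worlds.

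We can now locate the conditions of Souza, Moreira and Vieira (2019) in the classification. Taken together, clauses 2(a) of their conditions for DP-1 and DP-2 say:

> **(∗)** For all $G$ and $\varphi$, every node of $\dagger(G,\varphi)$ is equivalent to $\varphi$ or to $(\varphi\wedge\xi_1)\vee(\neg\varphi\wedge\xi_2)$ for some nodes $\xi_1,\xi_2$ of $G$.

This does not directly bound the number of nodes, because equivalent formulas may occupy many positions in a graph. Nevertheless, it excludes both exponential classes.

**Proposition 23.** *A relevant transformation satisfying (∗) has cost $O(n)$ at every input. In particular, no transformation inducing half revision satisfies both the DP-1 and the DP-2 conditions of Souza, Moreira and Vieira.*

*Proof.* All nodes of $\dagger(\emptyset,\varphi)$ are equivalent to $\varphi$. Proposition 7 thus gives either one colour, or the two colours $[\![\varphi]\!]$ and $[\![\neg\varphi]\!]$. A table $S_{cc}$ that contains $\parallel$, or both $<$ and $>$, equals $\Omega$ by composition. To exclude classes III and IV, it remains to show that a table $S_{cd}$ with $c\ne d$ that contains $\parallel$ or $>$ is not proper.

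Let $G$ be flat on symbols $p_1,p_2,p_3$ not occurring in $\varphi$, and let $H=\dagger(G,\varphi)$. Suppose a node $\xi$ of $H$ without predecessors is equivalent to $(\varphi\wedge p_i)\vee(\neg\varphi\wedge p_j)$. Choose $v\in d$ making only $p_i$ and $p_j$ true among the three symbols. Choose $u\in c$ making both false.

By choosing the value of $u$ on a remaining symbol, we can make $t_G(u,v)$ either $\parallel$ or $>$. Take the one that belongs to $S_{cd}$. Then $u\le_Hv$, although $v\vDash\xi$ and $u\nvDash\xi$. This contradicts Definition 1.

So all nodes of $H$ without predecessors are equivalent to $\varphi$. By Fact 2, $u\le_Hv$ holds for all $(u,v)\in c\times d$ or for none. Since $G$ realises all four types on $c\times d$, the table $S_{cd}$ is not proper. The last claim now follows from Theorem 20. ∎

One might hope that the hard graphs never arise for an agent who starts with no beliefs and always follows the same policy. For half revision we can determine the exponential rate in this situation as well.

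Start with the preorder on $V$ induced by the empty graph. Let $N(k)$ be the least number of nodes that suffices to induce the result of any sequence of $k$ half revisions. Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$ be the Fibonacci numbers.

**Theorem 24.** *For $k\ge3$,*

$$\frac{F_{k-1}}{k-2}\le N(k)\le kF_{k+1}.$$

*The lower bound holds when the inputs are $k$ distinct symbols. In particular, $N(k)^{1/k}$ tends to $(1+\sqrt5)/2$.*

*Proof.* Record the truth values of the inputs at a valuation as a binary word, with the most recent input first. By Definition 19, valuations are compared through their words in the following partial order $Q_k$ on $\{0,1\}^k$. The order $Q_0$ has one element. In $Q_{k+1}$, for $e\in\{0,1\}$,

$$ex\le ey\iff x\le y,\qquad1x\le0y\iff\text{not }y<x,\qquad0x\not\le1y.$$

*Upper bound.* Let $\omega_k$ be the largest size of an antichain in $Q_k$, so that $\omega_0=\omega_1=1$. For $k\ge1$, write an antichain of $Q_{k+1}$ as $1X\cup0Y$, where $X$ and $Y$ are antichains of $Q_k$.

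Incomparability of $1x$ and $0y$ means $y<x$. A word beginning with 0 is never below one beginning with 1. Hence either all words in $Y$ begin with 1, or all words in $X$ begin with 0. One of the two sets therefore has at most $\omega_{k-1}$ elements. This gives $\omega_{k+1}\le\omega_k+\omega_{k-1}$, and so $\omega_k\le F_{k+1}$.

By Dilworth's (1950) theorem, a finite partial order whose antichains have at most $r$ elements is a union of at most $r$ chains. Cover $Q_k$ by at most $F_{k+1}$ chains. For each chain $C$, put $u\le_Cv$ iff every member of $C$ weakly above the word of $v$ is weakly above the word of $u$.

Each $\le_C$ is a total preorder with at most $2^k$ clusters, all definable. By Fact 3(2), it needs at most $k$ nodes. Since the chains cover $Q_k$, the intersection of the $\le_C$ is the required preorder. The disjoint union of their graphs proves the bound.

*Lower bound.* With distinct symbols as inputs, every word occurs. Put $\ell=k-2$. Consider the words obtained from the alternating word $1010\cdots$ of length $\ell$ by swapping any collection of disjoint pairs of adjacent letters. There are $F_{\ell+1}$ such collections, since the last position is either unused or paired with its neighbour.

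Let $s_x(i)$ be the number of ones among the first $i$ letters of $x$. Swapping positions $i$ and $i+1$ changes only $s_x(i)$. The change is $-1$ for odd $i$ and $+1$ for even $i$. Different collections thus give different words, and any two of these words satisfy

$$|s_x(i)-s_y(i)|\le1\text{ for all }i,\qquad s_x(\ell)=s_y(\ell).$$

The sum $\sum_is_x(i)$ takes at most $\ell$ values on these words. Choose a set $U$ of at least $F_{\ell+1}/\ell$ of them with the same sum. We claim that, for $x,y\in U$,

$$1x0\le0y1\iff x\ne y.$$

The lower bound then follows from Fact 16.

To prove the claim, consider how prefixing a letter to each of two words changes their type. Equal letters leave it unchanged. The letters $(1,0)$ apply the map $h_+$, which sends $>$ to $\parallel$ and every other type to $<$. The letters $(0,1)$ apply the map $h_-$, which sends $<$ to $\parallel$ and every other type to $>$.

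Delete the positions where $x$ and $y$ agree, and mark each remaining position $+$ or $-$ according to its map. The difference $s_x-s_y$ stays in $\{-1,0,1\}$ and ends at 0. The marks therefore split into consecutive blocks $+-$ and $-+$. On the types $>$ and $\parallel$, the composite $h_-h_+$ is the identity, whereas $h_+h_-$ is constantly $\parallel$.

Now evaluate the type of $(1x0,0y1)$ from right to left. The last letters give $h_-(\sim)={>}$. If $x=y$, there are no blocks, and the first letters give $h_+(>)={\parallel}$.

If $x\ne y$, equality of the sums implies $s_x(i)>s_y(i)$ for some $i$. A block $+-$ therefore occurs, so the type after all blocks is $\parallel$. The first letters then give $h_+(\parallel)={<}$. This proves the claim. ∎

If each of the $k$ inputs is instead received twice in succession, the result is that of $k$ lexicographic revisions, and $k$ nodes suffice.

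## Related Work

The closest work is that of Souza, Moreira and Vieira (2019), whose framework we use. Souza and Moreira (2019) continue it. Over a finite language, they characterise relevance by the preservation of equivalence on restricted sets of worlds, and they introduce grounded graphs to recover natural revision. These results concern whether a representation exists. Theorem 8 determines the order of its optimal size, and Corollary 22 shows that grounding does not prevent exponential growth.

Priority graphs go back to the priority operators of Andréka, Ryan and Schobbens (2002), who characterise them by conditions in the style of Arrow. In iterated revision, Chandler and Booth (2019) observe that, for AGM revision of total preorders, pairwise independence together with DP-1 and DP-2 leaves only lexicographic revision. Proposition 7 uses the same kind of independence.

On total preorders, half revision coincides with the suggestion operation of van Benthem and Liu (2007). The two differ on incomparable worlds. The idea of an operator that reaches acceptance only through repetition is central to the improvement operators of Konieczny and Pino Pérez (2008).

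Cadoli, Donini, Liberatore and Schaerf (1999) study the size of formulas representing revised knowledge bases, with superpolynomial lower bounds that depend on assumptions from complexity theory. Liberatore (2023) compares four representations of total preorders and proves unconditional exponential separations. The most succinct of his four, the lexicographic one, is a linearly ordered P-graph. Our lower bounds apply to arbitrary P-graphs. They necessarily concern partial preorders, since by Fact 3(2) a total preorder needs only logarithmically many nodes in its number of clusters.

Several combinatorial ingredients are classical. Fact 16 adapts the standard example of Dushnik and Miller (1941). The passage from matchings to chains in Proposition 13 follows Fulkerson (1956). The use of a chain cover in Theorem 24 adapts the bound of dimension by width (Dilworth 1950).

## Conclusion

We have shown that a relevant transformation of finite priority graphs over infinitely many symbols has, at each fixed input, one of four growth rates. The DP postulates admit two of them, linear and $\Theta(2^n/\sqrt n)$. The known syntactic conditions for DP-1 and DP-2 together miss the second, and any extension of them that is complete must accept policies with exponentially large outputs. For half revision, this growth also occurs along revision sequences from the empty base, with the golden ratio as its base.

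Our measure counts nodes. The lower bounds therefore also bound the total length of a base, but the exponential upper bounds do not control the length of its formulas. The optimal leading constant in Theorem 20 and the polynomial factor in Theorem 24 remain open.
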